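\documentclass[12pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title[Exact MCMC with an estimated ratio]{Exact MCMC with an estimated acceptance ratio: existence and cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose the log ratio $D$ of target densities in a Metropolis Hastings update can be learned only from Monte Carlo samples, whose distribution belongs to some statistical model. We determine, for an arbitrary model, when the estimation error can be corrected exactly. An exact acceptance rule exists if and only if $D$ can be estimated to any precision with uniformly exponential error tails. The rule may then be taken to be a randomized algorithm in the sense of Nicholls, Fox and Muir Watt 2012~\cite{nfw}. If $D$ is bounded it may be taken to be the \emph{penalty method}, because an exactly normal estimator can be manufactured. The proof extends the Bernoulli factory theorem of Keane and O'Brien 1994~\cite{ko} from coins to all statistical models. We also determine the cost. For bounded $D$ and $0<s<1/2$, exact updates which need more than $n$ samples with probability $O(n^{-s})$ exist if and only if $D$ can be estimated from $m$ samples with error $O(m^{-s})$. For asymptotically linear estimators with remainder $O(1/m)$, a run of $t$ exact updates takes $O(t^{1+\epsilon})$ samples in probability.
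\end{abstract}
\maketitle

\section{Introduction}

Many target distributions in statistics and physics are accessible only through simulation. The log ratio $D$ needed in a Metropolis Hastings update may be an expectation, or a sum over a very large data set, or it may contain an unknown normalizing constant. If we simply substitute an estimate, the equilibrium distribution changes. Pseudo-marginal algorithms \cite{beaumont,ar} avoid this by carrying a non-negative unbiased estimate of the target in the state. The randomized algorithms of Nicholls, Fox and Muir Watt 2012~\cite{nfw} discard the estimate after each update and correct the acceptance probability instead. Their basic example, the penalty method of Ceperley and Dewing 1999~\cite{cd}, needs an estimator which is exactly normal with known variance. For other estimators based on $m$ samples, Nicholls et al.\ couple the uncorrected chain to an exact one for order $m$ updates, but that exact chain cannot in general be simulated.

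This leaves two questions. For which estimators is there an exact correction, and how many samples does it take? Particular cases have since been settled. There are exact algorithms for bounded estimators \cite{glr,zcd}, an impossibility theorem for unbiased estimators about which nothing else is known \cite{jt}, and inexact algorithms of high accuracy for light-tailed noise \cite{ccdr}. General characterizations of what can be simulated exactly have been available when the input is a coin, or finitely many coins \cite{ko,np,hnp,pls}.

In this paper the input is an arbitrary statistical model. We show that both questions are equivalent to questions of ordinary estimation. An exact rule exists precisely when $D$ has uniformly consistent estimators with exponential tails (Theorem~\ref{thm:main}). Whenever one exists a randomized algorithm will serve, and for bounded $D$ so will the penalty method (Theorem~\ref{thm:normal}). For power rates slower than $m^{-1/2}$, the best tail for the number of samples in an exact update is the minimax rate for estimating $D$ (Theorem~\ref{thm:cost}). Throughout, `exact' means that detailed balance holds with no error, and that each update ends after an almost surely finite number of samples.

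Section~\ref{sec:exact} gives the existence theory, and Section~\ref{sec:known} relates it to known algorithms and obstructions. In Section~\ref{sec:cost} we give a coupling-separation algorithm in which both chains can be simulated, and then determine the cost of exactness. Section~\ref{sec:examples} has two examples, and Section~\ref{sec:discussion} discusses what remains open. The longer proofs are in three appendices.

\section{Exact Metropolis Hastings algorithms}
\label{sec:exact}

\subsection{Models and procedures}

Let $\pi$ be a target density on a state space $E$, and let $q$ be a symmetric proposal density. For a pair of states put $D=\log(\pi(\theta')/\pi(\theta))$. A Hastings factor can be absorbed in $D$. We cannot compute $D$, but we can draw iid samples $W_1,W_2,\dots$ with values in some measurable space.

A \emph{model} consists of a set $\Omega$ and, for each $\omega\in\Omega$, a distribution $P_\omega$ for $W_1$ and a real number $D(\omega)$. We know the model, and we do not know which $\omega$ belongs to the pair $(\theta,\theta')$. No structure is assumed on $\Omega$. Countably many simulators can be treated as one, by letting $W_1$ hold a label $j$, drawn with probability $2^{-j}$, together with an output of simulator $j$. The existence theory therefore covers separate simulations for the forward and reverse moves, and runs of an inner Markov chain of any length.

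A \emph{procedure} reads $W_1,W_2,\dots$ in turn, with the help of independent uniform variables, and returns an output at a stopping time $N$. It does not depend on $\omega$, and $N<\infty$ almost surely for every $\omega$. An \emph{estimator} is a procedure with real output. A function $g:\Omega\to[0,1]$ is \emph{simulable} if some procedure, called a $g$-coin, returns $1$ with probability $g(\omega)$ and $0$ otherwise. An \emph{exact rule} is a pair of strictly positive simulable functions $\alpha,\alpha'$ with
\begin{equation}\label{eq:db}
\alpha(\omega)=e^{D(\omega)}\alpha'(\omega)\qquad\text{for all }\omega\in\Omega.
\end{equation}
Fix an orientation for each pair of states. If we accept the move from $\theta$ to $\theta'$ with an $\alpha$-coin and the reverse move with an $\alpha'$-coin, then Eqn~\ref{eq:db} is detailed balance for $\pi$.

Below, bounds on probabilities and expectations hold uniformly in $\omega$. Each call to a procedure uses fresh samples.

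\subsection{Existence of an exact rule}

A \emph{test} is a coin which uses a fixed number of samples. Its \emph{power} is a function $\beta(\omega)=\E_\omega\phi(W_1,\dots,W_n)$ with $0\le\phi\le1$. Constants in $[0,1]$ are powers, and so are products of powers. We need three definitions.

A subset of $\Omega$ is \emph{open} if it is a countable union of finite intersections of sets $\{\beta>c\}$, with $\beta$ a power. A real function $g$ on $\Omega$ is \emph{continuous} if $\{g>c\}$ and $\{g<c\}$ are open for every $c$. A function $g\ge0$ is \emph{tame} if there are powers $\gamma_1,\gamma_2,\dots$ such that $\gamma_i\le g$ on all of $\Omega$, and $\sup_i\gamma_i>0$ wherever $g>0$.

A continuous function of finitely many continuous functions is continuous, since an open set in $\mathbb R^k$ is a countable union of boxes. A product of two tame functions is tame. If $g$ is tame, $h\ge cg$ for some $c>0$, and $h$ has the same zeros as $g$, then $h$ is tame. In particular a function bounded away from zero is tame.

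\begin{lemma}\label{lem:mean}
If $g$ is the mean of a non-negative estimator $Y$, then $g$ is tame and every set $\{g>c\}$ is open.
\end{lemma}
\begin{proof}
The functions $g_n=\E(\min(Y,n)\I_{N\le n})$ increase to $g$, and $g_n/n$ is a power.
\end{proof}

\begin{theorem}\label{thm:factory}
In any model, $g:\Omega\to[0,1]$ is simulable if and only if $g$ is continuous and both $g$ and $1-g$ are tame.
\end{theorem}

Necessity is Lemma~\ref{lem:mean} applied to $g$ and $1-g$. We prove sufficiency in Appendix A, together with the next lemma. It says that continuity is the existence of sequential confidence intervals of fixed width. Topologies generated by powers were used by Le Cam and Schwartz 1960~\cite{ls} in a related study of consistency.

\begin{lemma}\label{lem:ci}
$D$ is continuous if and only if for every $\epsilon>0$ there is an estimator with $\Pr(|\hat D-D|>\epsilon)\le1/3$.
\end{lemma}

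\begin{theorem}\label{thm:main}
In any model the following are equivalent.
\begin{enumerate}
\item[(i)] There is an exact rule.
\item[(ii)] For every $\epsilon>0$ there is an estimator with $\E\exp(|\hat D-D|/\epsilon)\le2$.
\item[(iii)] $D$ is continuous and $e^{-|D|}$ is tame.
\item[(iv)] For every $\epsilon\in(0,1)$, both $(1-\epsilon)\min(1,e^{D})$ and $(1-\epsilon)\min(1,e^{-D})$ are simulable.
\item[(v)] Both $e^{D}$ and $e^{-D}$ are means of non-negative estimators.
\end{enumerate}
If $D$ is bounded, they hold if and only if $D$ is continuous.
\end{theorem}

The estimators in (ii) may be biased, and their distributions need not be known.

\begin{proof}
Assume (i) and fix an integer $a\ge1$. Thin a unit rate Poisson process with $\alpha$-coins, and let $T$ be the position of the $(a+1)$th retained point. Thin a second process with $\alpha'$-coins, and let $T'$ be the position of the $a$th retained point. This device for obtaining a known error distribution is due to Huber 2017~\cite{huber17}. The variables $G_{a+1}=\alpha T$ and $G_a=\alpha'T'$ are independent Gamma variables with shapes $a+1$ and $a$. By Eqn~\ref{eq:db},
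\begin{equation}\label{eq:gamma}
\log(T'/T)=D+X_a,\qquad X_a=\log(G_a/G_{a+1}).
\end{equation}
For fixed real $\lambda$ and large $a$,
\[
\E e^{\lambda X_a}=\frac{\Gamma(a+\lambda)\Gamma(a+1-\lambda)}{\Gamma(a)\Gamma(a+1)},
\]
which tends to $1$. Also $X_a\to0$ in probability, so $\E e^{\lambda|X_a|}\to1$ by uniform integrability. This gives (ii). The same formula gives $\E(T'/T)=e^D$, and exchanging $\alpha$ with $\alpha'$ completes (v).

Assume (ii). Then $D$ is continuous by Lemma~\ref{lem:ci}. Take $\epsilon=1$. Markov's inequality gives
\[
\tfrac12e^{-n}\Pr(|\hat D|\le n,\ N\le n)\le e^{-|D|}.
\]
The left side is a power, and at any given $\omega$ it is positive for large $n$. Hence (iii) holds.

Assume (v). By Lemma~\ref{lem:mean}, $D$ is continuous, and $\min(1,e^D)$ and $\min(1,e^{-D})$ are tame. Their product is $e^{-|D|}$, so again (iii) holds.

Assume (iii). Each function $g$ in (iv) is continuous, with $g\ge(1-\epsilon)e^{-|D|}$ and $1-g\ge\epsilon$. Theorem~\ref{thm:factory} gives (iv), and the pair in (iv) is an exact rule. Finally, $e^{-|D|}$ is always tame when $D$ is bounded.
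\end{proof}

\subsection{Universality of r-MCMC}

An \emph{r-algorithm} of Nicholls et al.\ 2012~\cite{nfw} is specified by a density $\xi$ and an involution $f$. It draws $X\sim\xi$ and accepts with probability
\[
\min\left\{1,\ e^D\,\frac{\xi(f(X))}{\xi(X)}|f'(X)|\right\}.
\]
The variable $X_a$ in Eqn~\ref{eq:gamma} has density $\xi(x)\propto e^{ax}(1+e^x)^{-2a-1}$, which satisfies $\xi(-x)=e^x\xi(x)$. Accepting with probability $\min(1,T'/T)$ is therefore the r-algorithm with this density and $f(x)=-x$. Thus one fixed r-algorithm can be implemented in every model which has any exact rule.

The penalty method is the r-algorithm which draws $Y\sim N(D,v)$ and accepts with probability $\min(1,e^{Y-v/2})$. Nicholls et al.\ remark that they have no real example of such an estimator. We show (in Appendix B) that it can very often be constructed.

\begin{theorem}\label{thm:normal}
Let $v>0$. There is an estimator with distribution exactly $N(D(\omega),v)$ for every $\omega$ if and only if $D$ is continuous and $e^{-D^2}$ is tame. In particular, if $D$ is bounded and any exact rule exists, then the penalty method can be implemented with every variance $v>0$.
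\end{theorem}

One might hope to escape Theorem~\ref{thm:main} by abandoning detailed balance. On a countable state space this does not help.

\begin{corollary}\label{cor:chains}
Let $E$ be countable, and let each $\omega$ specify a whole target $\pi_\omega$. Suppose that for each $\theta$ a procedure returns the next state, and that for every $\omega$ the resulting chain on $E$ is irreducible with equilibrium $\pi_\omega$. Then every pair $(\theta,\theta')$ has an exact rule based on the same samples.
\end{corollary}
\begin{proof}
The chain is positive recurrent. The number of visits to $\theta'$ in an excursion from $\theta$ is a non-negative estimator with mean $\pi_\omega(\theta')/\pi_\omega(\theta)$. Exchanging the two states gives condition (v).
\end{proof}

\subsection{Example}

Let $W_1\sim N(D,\sigma^2)$, where $(D,\sigma)$ is known only to lie in a set $\Omega\subset\mathbb R\times(0,\infty)$. The rules for unknown variance discussed in \cite{cd,nfw} are inexact. We show that an exact rule exists if and only if, for some constant $C$,
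\begin{equation}\label{eq:normal}
|D|\le C\left(1+D^2/\sigma^2+\log(1+\sigma)\right)\qquad\text{on }\Omega.
\end{equation}

Since $\{D>c\}=\{\Pr(W_1>c)>1/2\}$, and similarly for $\{D<c\}$, the function $D$ is continuous. Only tameness is in question. A test $\phi$ on $n$ samples with non-zero power has positive integral over some cube. Its power is therefore at least $c\sigma^{-n}\exp(-nD^2/\sigma^2)$ when $\sigma\ge1$. If that power is at most $e^{-|D|}$, we get Eqn~\ref{eq:normal} for $\sigma\ge1$, and for $\sigma<1$ the inequality is automatic. Conversely, let $\gamma=\Pr(|W_1|\le1)>0$. Then $\gamma\le2/(1+\sigma)$, and $\gamma\le\exp(-D^2/8\sigma^2)$ when $|D|\ge2$. Eqn~\ref{eq:normal} now gives $e^{-|D|}\ge c\gamma^n$ for some $c>0$ and $n$, so $e^{-|D|}$ is tame.

Taking $\sigma=|D|\to\infty$, we see that the unrestricted normal model has no exact rule, however many samples we allow. Any known bound on $\sigma$, or on $|D|$, restores exactness. If $\Omega$ has an interior point the sample size must be unbounded. Indeed powers are real analytic in $(D,\sigma)$, so for a fixed sample size Eqn~\ref{eq:db} would extend to the unrestricted model.

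\section{Known exact algorithms and obstructions}
\label{sec:known}

We now place some earlier results in this framework, beginning with Bernoulli factories. Let $W_1$ be Bernoulli$(\omega)$ with $\Omega\subset(0,1)$. Continuity has its usual meaning. A function which is not identically zero is tame when it dominates some $c\,\omega^n(1-\omega)^n$, and only then. Theorem~\ref{thm:factory} becomes the theorem of Keane and O'Brien 1994~\cite{ko}. For $k$ independent coins and $\Omega=[0,1]^k$, tameness is the polynomial bound, taken face by face, in the theorem of Paes Leme and Schneider 2022~\cite{pls}. Our proof keeps the recursion of Keane and O'Brien. It replaces their tests of fixed size by a sequential race between tests, and for this reason needs neither compactness nor finite dimension.

The exchange algorithm of Murray et al.\ 2006~\cite{murray} computes non-negative unbiased estimates of the ratio in both directions, and so illustrates condition (v). The two-coin algorithm of Gon\c{c}alves et al.\ 2017~\cite{glr} starts from a pair of coins as in Eqn~\ref{eq:db} and produces Barker's acceptance probability. Ball et al.\ 2003~\cite{ball} treat a single estimate with known error distribution, and argue that the error must have an exponential tail. Condition (ii) gives a necessary and sufficient form of this observation.

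Many obstructions come from one inequality. Let $P_\omega$ and $P_{\omega'}$ be at total variation distance $\epsilon$, and couple the two streams so that the $i$th samples differ with probability $\epsilon$, independently over $i$. A $g$-coin has the same output on both streams unless it reads a pair which differ. Hence, for every $n$,
\begin{equation}\label{eq:tv}
|g(\omega)-g(\omega')|\le{\Pr}_\omega(N>n)+\epsilon\,\E_\omega\min(N,n).
\end{equation}
An exact rule therefore forces $D$ to be continuous in total variation. The mean of an unrestricted distribution is not, as in Bahadur and Savage 1956~\cite{bs}. Jacob and Thiery 2015~\cite{jt} use such a coupling to show that $e^D$ has no non-negative unbiased estimator in that model.

Now suppose $\E W_1=D$ and $\E\exp(|W_1-D|/K)\le2$ with $K$ known, but with no bound on $D$ or on the noise. Chen et al.\ 2026~\cite{ccdr} show that noise of this type permits log-concave sampling to error $\delta$ at a cost polylogarithmic in $1/\delta$. Here sample means satisfy condition (ii), by Bernstein's inequality. The error in the acceptance step can therefore be removed altogether.

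\section{Separation times and the cost of exact MCMC}
\label{sec:cost}

\subsection{A coupling which can be simulated}

Let $\alpha,\alpha'>0$ be the simulable acceptance probabilities of an inexact algorithm. Its error in detailed balance is
\[
\rho=D+\log\alpha'-\log\alpha.
\]
Suppose $|\rho|\le\delta$ on $\Omega$, where $0<\delta\le1/2$, and put
\[
u_\pm=\frac12+\frac{(1-\delta)(e^{\pm\rho/2}-1)}{2\delta}.
\]
We can make the algorithm exact by auditing a small fraction of its updates.

\begin{algorithm}[Audited algorithm]\label{alg:audit}
Given $\Theta_t=\theta$, obtain $\Theta_{t+1}$ in three steps. For a reverse move use $\alpha'$ and $u_-$ in place of $\alpha$ and $u_+$.
\begin{enumerate}
\item Draw $\theta'\sim q(\theta,\cdot)$, and independently $B_t\sim\mathrm{Bernoulli}(2\delta)$.
\item Flip an $\alpha$-coin. If $B_t=1$, flip a $u_+$-coin as well.
\item Move to $\theta'$ if every coin flipped in step (2) shows $1$, and otherwise stay at $\theta$.
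\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:audit}
If $D$ is continuous, then $u_+$ and $u_-$ are simulable and Algorithm~\ref{alg:audit} is exact. From any starting state it coincides with the inexact chain until the first $t$ with $B_t=1$, a geometric time of mean $1/(2\delta)$.
\end{theorem}
\begin{proof}
Simulable functions are continuous, so $\rho$ and $u_\pm$ are continuous. Since $(1-\delta)(e^{\delta/2}-1)\le\delta/2$, we have $1/4\le u_\pm\le3/4$, and Theorem~\ref{thm:factory} applies. The forward acceptance probability is
\[
\alpha(1-2\delta+2\delta u_+)=(1-\delta)\alpha e^{\rho/2},
\]
and the reverse one is $(1-\delta)\alpha'e^{-\rho/2}$. Their ratio is $e^D$.
\end{proof}

Consider the naive algorithm, which computes an estimate $\hat D_m$ and accepts with probability $\min(1,e^{\hat D_m})$, using $-\hat D_m$ for the reverse move. Put $Z=\hat D_m-D$, and suppose that for all large $m$
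\[
|\E Z|+\E(Z^2e^{2|Z|})\le C/m.
\]
Then $D$ is continuous by Lemma~\ref{lem:ci}. Let $w=\min(1,e^{D+Z})/\min(1,e^D)$, so that $|\log w|\le|Z|$. We have
\[
e^\rho-1=\frac{\E\{w(e^{-Z}-1)\}}{\E w}
=\frac{\E\{-Z+(e^{-Z}-1+Z)+(w-1)(e^{-Z}-1)\}}{\E w}.
\]
The numerator is at most $|\E Z|+\frac32\E(Z^2e^{2|Z|})$ in absolute value, and $\E w\ge e^{-\E|Z|}$. We can therefore take $\delta=O(1/m)$. This recovers the separation time of order $m$ found by Nicholls et al., with a different exact chain. That chain can be simulated without knowing the distribution of $\hat D_m$, and the times at which it may separate are known in advance.

\subsection{The number of samples in an exact update}

The results so far do not bound $N$. For $0<s<1$, say that a procedure has \emph{cost exponent} $s$ if $\Pr(N>n)=O(n^{-s})$. Equivalently,
\begin{equation}\label{eq:cost}
\E\min(1,N/n)\le Cn^{-s}\qquad\text{for all }n\ge1.
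\end{equation}
The function $x\mapsto\min(1,x/n)$ is subadditive. Thus $t$ updates with cost exponent $s$ use $O(t^{1/s})$ samples in probability. By Wald's identity, a procedure also has cost exponent $s$ if it obtains its samples through a bounded mean number of calls to procedures satisfying Eqn~\ref{eq:cost}. We write $\|Y\|_r=\sup_\omega(\E_\omega|Y|^r)^{1/r}$.

\begin{theorem}\label{thm:cost}
Consider any model with $D$ bounded, and let $0<s<1$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is an exact rule with $\alpha,\alpha'$ bounded away from zero, whose coins have cost exponent $s$.
\item[(b)] For every $v>0$ there is an estimator with distribution exactly $N(D,v)$ and cost exponent $s$.
\item[(c)] There are functions $Y_k$ of $2^k$ samples, $k\ge0$, and a finite $r>1/(1-s)$, such that $D=\sum_k\E Y_k$ and $\|Y_k\|_r=O(2^{-ks})$.
\end{enumerate}
When they hold, \textup{(c)} holds for every finite $r$. If $s<1/2$ they are also equivalent to:
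\begin{enumerate}
\item[(d)] There are estimators $\hat D_m$ using $m$ samples with $\|\hat D_m-D\|_2=O(m^{-s})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix C, and its algorithms are explicit. By (d), minimax upper and lower bounds for estimating a functional become bounds on the cost of exact MCMC, with no logarithmic loss.

A series as in (c) is the input to multilevel Monte Carlo \cite{giles} and to the debiasing method of McLeish 2011~\cite{mcleish} and Rhee and Glynn 2015~\cite{rg}. Debiased estimates are signed, which prevents their direct use as probabilities. Theorem~\ref{thm:cost} shows that this difficulty can be removed without changing the exponent. Koskela et al.\ 2025~\cite{koskela} combine debiasing with Bernoulli factories when the input is a coin.

Exponents above $1/2$ correspond to the error term in a central limit theorem. Consider an expansion
\begin{equation}\label{eq:linear}
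\hat D_m=D+\frac1m\sum_{i=1}^m\psi_\omega(W_i)+R_m,\qquad\|R_m\|_r\le Cm^{-s},
\end{equation}
for all $m\ge1$, where $\hat D_m$ uses $m$ samples, $\E\psi_\omega(W_1)=0$ and $\|\psi_\omega(W_1)\|_r<\infty$. The function $\psi_\omega$ need not be known.

\begin{corollary}\label{cor:linear}
Let $D$ be bounded and $1/2<s<1$. If Eqn~\ref{eq:linear} holds for some $r>1/(1-s)$, then \textup{(a)} and \textup{(b)} hold. Conversely, if \textup{(a)} holds then some estimators satisfy Eqn~\ref{eq:linear} with $r=2$.
\end{corollary}

This too is proved in Appendix C. Suppose the remainder is $O(1/m)$ in every $L^r$. This is the case for a function with bounded second derivatives applied to a sample mean, when each moment of $W_1$ has a known bound. Then every $s<1$ is attainable, and $t$ exact updates take $O(t^{1+\epsilon})$ samples in probability. For comparison, the coupling in \cite{nfw} needs $m$ of order $t$, and so order $t^2$ samples in all, to keep the naive chain with an exact one for $t$ updates.

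\subsection{Finite mean cost}

For convex models we can also say when the mean of $N$ can be bounded.

\begin{proposition}\label{prop:mean}
Let $\Omega$ be a convex set of probability densities with respect to a $\sigma$-finite measure, and let $D$ be affine on $\Omega$. There is an exact rule with $\alpha,\alpha'$ bounded away from zero and $\E N$ bounded if and only if $D$ is Lipschitz in total variation.
\end{proposition}
\begin{proof}
For necessity let $n\to\infty$ in Eqn~\ref{eq:tv}, and use $D=\log\alpha-\log\alpha'$. For sufficiency, convexity shows that the functions $c(\omega-\omega')$ with $c\ge0$ form a linear subspace of $L^1$. The map $c(\omega-\omega')\mapsto c(D(\omega)-D(\omega'))$ is well defined and linear because $D$ is affine, and it is bounded. By the Hahn--Banach theorem it is given by integration against a bounded function. Adding a constant to that function, we have a bounded unbiased estimator of $D$ from one sample. Algorithm~\ref{alg:normal} in Appendix C turns this into a normal estimator with bounded mean cost, and we apply the penalty method.
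\end{proof}

\section{Examples}
\label{sec:examples}

Our first example is an unbiased estimator with heavy tails. Fix $r>1$, let $\Omega$ be the set of all distributions with $\E|W_1|^r\le1$, and let $D=\E W_1$. The remark after Algorithm~\ref{alg:bounded} in Appendix C gives the penalty method with cost exponent $1-1/r$. No larger exponent is possible in (a). To see this, start from the point mass at $0$ and move mass $\epsilon$ to $\epsilon^{-1/r}$. This changes $D$ by $\epsilon^{1-1/r}$. With cost exponent $s$, Eqn~\ref{eq:tv} at $n=\lceil1/\epsilon\rceil$ allows a change of only $O(\epsilon^s)$.

It matters here that $D$ is bounded. If we know only that $\mathrm{var}(W_1)\le1$, there is no exact rule at any cost. For $x>1$, the distribution with mass $x^{-2}$ at $0$ and the rest at $x$ has variance at most $1$ and $D=x-1/x$. A test on $n$ samples with positive power at the point mass at $0$ has power at least $cx^{-2n}$ under this distribution. Hence $e^{-|D|}$ is not tame.

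Our second example is likelihood-free inference with zero tolerance. We observe $y\in\mathbb R^d$ and can simulate data from a density $p_\theta$, which we cannot evaluate. Take a flat prior, so that $D=\log p_{\theta'}(y)-\log p_\theta(y)$, and let $W_1$ hold one simulation at each state. Suppose we know a bound on the H\"older norm of order $\kappa>0$ of the densities, and a positive lower bound on their values at $y$. Kernel density estimators, clipped to the known range, give (d) with
\[
s=\frac{\kappa}{2\kappa+d}.
\]
The true posterior can therefore be targeted by the penalty method, with this cost exponent.

The exponent is optimal provided some density satisfies the constraints strictly. Add to that density a bump at $y$ with zero integral, width $h$ and height of order $h^\kappa$. This changes $D$ by order $h^\kappa$, at a $\chi^2$ distance $O(h^{2\kappa+d})$. By the usual two-point argument \cite{tsybakov} no estimator has a faster rate, and so by Theorem~\ref{thm:cost} no rule as in (a) has a larger exponent.

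\section{Discussion}
\label{sec:discussion}

We have shown that an exact correction to an estimated acceptance ratio does not depend on any special form for the distribution of the estimator. It depends on uniform control of the estimation error. The r-algorithms of Nicholls et al.\ cover every model in which a correction exists, and for bounded $D$ the penalty method attains every cost exponent attainable by rules with acceptance bounded away from zero.

The comparison with pseudo-marginal MCMC is now precise in one respect. Suppose we have non-negative unbiased estimators of $\pi(\theta)$ and $\pi(\theta')$, and know nothing more about them. Then $D$ is not continuous in total variation, and no exact rule exists, although the pseudo-marginal algorithm is valid. In that model the stored estimate cannot be dispensed with. Our characterization is for chains whose state is $\theta$ alone.

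There are other limits to the results. The procedures in Appendix A establish existence, and we make no claim for their efficiency. The cost theory assumes a known bound on $D$, and we have not optimized its constants. The procedures of Theorem~\ref{thm:cost} may have infinite mean cost, which in both examples of Section~\ref{sec:examples} is unavoidable. In such models an inexact chain may well be the better practical choice. We have characterized finite mean cost only for convex models with $D$ affine, and the general case is open.

\subsection*{Appendix A: Bernoulli factories for arbitrary models}

We prove Theorem~\ref{thm:factory} and Lemma~\ref{lem:ci}. Say that a test \emph{fires} when it returns $1$. The main step is to detect an open set with false alarms controlled by a given tame function.

\begin{lemma}\label{lem:alarm}
Let $g$ be tame and let $U\subset\{g>0\}$ be open. There are tests with powers $\tau_1,\tau_2,\dots$ such that $\sup_l\tau_l=1$ on $U$, and $\sum_l\tau_l\le g$ off $U$.
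\end{lemma}
\begin{proof}
Let $\gamma_i\le g$ be the powers in the definition of tameness. Write $U=\bigcup_bU_b$, where $U_b=\bigcap_a\{\beta_{b,a}>c_{b,a}\}$ is a finite intersection, and put
\[
U_{b,j}=\bigcap_a\{\beta_{b,a}\ge c_{b,a}+1/j\}.
\]
Number the quadruples $(b,j,i,k)$ of positive integers by $l=1,2,\dots$. Test $l$ has two independent parts, and fires when both succeed.

The first part repeats each $\beta_{b,a}$-test many times, and succeeds if each observed frequency exceeds $c_{b,a}+1/(2j)$. By Chebyshev's inequality we can fix the number of repeats so that success has probability at most $2^{-l}/k$ off $U_b$, and at least $1-1/k$ on $U_{b,j}$. The second part runs the $\gamma_i$-test $k$ times, and succeeds if it fires at least once.

Off $U$ we have $\tau_l\le(2^{-l}/k)\,k\gamma_i\le2^{-l}g$. If $\omega\in U$, choose $b,j,i$ with $\omega\in U_{b,j}$ and $\gamma_i(\omega)>0$. Then $\tau_l(\omega)\ge(1-1/k)(1-(1-\gamma_i(\omega))^k)$, which tends to $1$ with $k$.
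\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:factory}]
The open sets $U_1=\{g>1/3\}$ and $U_0=\{1-g>1/3\}$ cover $\Omega$. Apply Lemma~\ref{lem:alarm} to $(g,U_1)$ and to $(1-g,U_0)$. Run the tests of the two lists alternately until one fires. Return $1$ if it belongs to the first list, and $0$ otherwise. At each $\omega$ the tests are independent and their powers have supremum $1$, so the race ends almost surely.

Let $h$ be the probability that it returns $1$. Off $U_1$ we have $h\le g$, and on $U_1$ we have $h\le1<3g$. The same argument applies to $1-h$. Hence, on all of $\Omega$,
\[
h\le3g,\qquad1-h\le3(1-g).
\]
Put $g_1=(4g-h)/3$, so that $1-g_1=(4(1-g)-(1-h))/3$. Then
\[
\tfrac13g\le g_1\le\tfrac43g,\qquad\tfrac13(1-g)\le1-g_1\le\tfrac43(1-g).
\]
Thus $0\le g_1\le1$, and $g_1$ and $1-g_1$ are tame. The function $h$ is simulable, so it is continuous by Lemma~\ref{lem:mean}, and $g_1$ is continuous too.

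We have written $g=\frac14h+\frac34g_1$, with $h$ simulable and $g_1$ satisfying the same hypotheses as $g$. Repeating the construction gives simulable functions $h_0=h,h_1,h_2,\dots$ with
\[
g=\sum_{k\ge0}\tfrac14\left(\tfrac34\right)^kh_k.
\]
To flip a $g$-coin, draw $k$ with probability $\frac14(\frac34)^k$ and flip an $h_k$-coin.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ci}]
Suppose the estimators exist, and write $\hat D^{(j)}$ for the one with $\epsilon=1/j$. Then
\[
\{D>c\}=\bigcup_j\left\{\Pr(\hat D^{(j)}>c+1/j)>1/2\right\},
\]
which is open by Lemma~\ref{lem:mean}. The set $\{D<c\}$ is treated in the same way.

Conversely let $D$ be continuous. The open sets $U_j=\{|D-j\epsilon|<\epsilon\}$, $j\in\mathbb Z$, cover $\Omega$. Apply Lemma~\ref{lem:alarm} to each $U_j$ with the constant function $2^{-|j|}/9$. Run all the tests in a single sequence, and return $j\epsilon$ if the first to fire belongs to $U_j$. This ends almost surely, and the probability of an error larger than $\epsilon$ is at most $\sum_j2^{-|j|}/9=1/3$.
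\end{proof}

\subsection*{Appendix B: exactly normal estimators}

We prove Theorem~\ref{thm:normal}. Suppose there is an $N(D,v)$ estimator. By averaging we can make its variance as small as we like, so $D$ is continuous by Lemma~\ref{lem:ci}. If $Y$ is such an average with variance at most $1/8$, then $0<\Pr(|Y|\le1)\le e^4e^{-D^2}$. This probability is simulable, hence tame, so $e^{-D^2}$ is tame.

Conversely suppose $D$ is continuous and $e^{-D^2}$ is tame. Then $e^{-kD^2}$ is tame for each integer $k\ge1$. By Theorem~\ref{thm:factory}, $F(D)$ is simulable whenever $F:\mathbb R\to(0,1)$ is continuous and
\begin{equation}\label{eq:F}
\min(F(x),1-F(x))\ge ce^{-kx^2}\qquad\text{for some }c>0\text{ and }k.
\end{equation}

We first simulate the integer part $J$ of an $N(D,v)$ variable. List the integers as $j_1,j_2,\dots$, and let $F_i(D)$ be the probability that $J=j_i$ given $J\notin\{j_1,\dots,j_{i-1}\}$. We have $F_i(D)\ge\Pr(J=j_i)$ and $1-F_i(D)\ge\Pr(J=j_{i+1})$, so $F_i$ satisfies Eqn~\ref{eq:F}. Flip these coins in turn, and take $J=j_i$ at the first success.

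Given $J=j$, we simulate the fractional part by rejection. The functions $p_j=\frac12\exp(-(j-D)^2/2v)$ are simulable by Eqn~\ref{eq:F}. Draw $z\sim U(0,1)$ and accept $j+z$ with probability
\[
p_j^{1-z}\,p_{j+1}^{z}\,e^{(z(1-z)-1)/2v}=\tfrac12e^{-1/2v}\,e^{-(j+z-D)^2/2v}.
\]
Repeat until acceptance. The result has distribution $N(D,v)$.

It remains to obtain a $p^z$-coin from $p$-coins, and this is a known construction \cite{mendo}. Flip $p$-coins and return $1$ at the first success, except that after the $i$th failure we stop and return $0$ with probability $z/i$. By the binomial series, the probability of returning $0$ is
\[
\sum_{i\ge1}(1-p)^i\,\frac zi\prod_{l<i}\left(1-\frac zl\right)=1-p^z.
\]

\subsection*{Appendix C: cost exponents}

We prove Theorem~\ref{thm:cost} and Corollary~\ref{cor:linear}. We use the linear factory of Huber 2016~\cite{huber16}: given $L>1$ and $\epsilon>0$, it turns $x$-coins into an $Lx$-coin, for every $x$ with $Lx\le1-\epsilon$, using at most $9.5L/\epsilon$ flips on average.

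\medskip
\noindent\emph{Proof that} (c) \emph{implies} (b). We first construct a bounded unbiased estimator. Let $\|Y_k\|_r\le c_k=c2^{-ks}$. Put $t_0=0$ and $t_j=2^{j-1}$ for $j\ge1$, and cut a number $V\ge0$ into layers
\[
\ell_j(V)=\min(V,t_{j+1})-\min(V,t_j),\qquad j\ge0.
\]
The layers sum to $V$, and $0\le\ell_j\le2^j$. Let
\[
x_{k,j}^\pm=2^{-j}\,\E\,\ell_j\big(\max(\pm Y_k/c_k,0)\big).
\]
One copy of $Y_k$ gives an $x_{k,j}^\pm$-coin. For $j\ge1$, Markov's inequality gives $x_{k,j}^\pm\le2^{-(j-1)r}$. Put
\[
L_j=\max(1,2^{(j-1)r-1}),\qquad w_{k,j}=c_k2^j/L_j,\qquad b=2\sum_{k,j}w_{k,j}.
\]
The sum is finite because $r>1$. If $L_j>1$ then $L_jx_{k,j}^\pm\le1/2$. In every case an $L_jx_{k,j}^\pm$-coin therefore takes at most $19L_j2^k$ samples on average.

\begin{algorithm}[Bounded unbiased estimator]\label{alg:bounded}\leavevmode
\begin{enumerate}
\item Choose $k$, $j$ and a sign $\pm$ with probability $w_{k,j}/b$.
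\item Flip an $L_jx_{k,j}^\pm$-coin. Return $\pm b$ if it shows $1$, and $0$ otherwise.
\end{enumerate}
\end{algorithm}

The output has mean $\sum_{k,j}c_k2^j(x_{k,j}^+-x_{k,j}^-)=\sum_k\E Y_k=D$. For the cost, note that $\sum_k2^{-ks}\min(1,2^kz)\le Cz^s$ for all $z>0$. Hence
\[
\E\min(1,N/n)\le\frac2b\sum_{k,j}w_{k,j}\min(1,19L_j2^k/n)\le Cn^{-s}\sum_j2^jL_j^{s-1},
\]
and the last sum is finite because $r(1-s)>1$.

We remark that if $Y_k=0$ for $k\ge1$, we may keep only $k=0$. The bound is then $C\sum_j2^{j(1-r)}\min(1,2^{jr}/n)=O(n^{-(1-1/r)})$, so in this case the exponent $1-1/r$ itself is attained.

We next turn an unbiased estimator with values in $[-b,b]$ into a normal one. We use rejection with a Poisson product, as in Beskos et al.\ 2006~\cite{beskos}.

\begin{algorithm}[Normal estimator]\label{alg:normal}\leavevmode
\begin{enumerate}
\item Draw $y\sim N(0,2v)$ and $K\sim\mathrm{Poisson}(2b|y|/v)$. Draw independent copies $V_1,\dots,V_K$ of the bounded estimator.
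\item Return $y$ with probability
\[
e^{-(|y|-2b)^2/4v}\prod_{i=1}^K\frac{1+\mathrm{sign}(y)V_i/b}{2},
\]
and otherwise go back to step (1).
\end{enumerate}
\end{algorithm}

Given $y$, the product has mean $\exp((yD-b|y|)/v)$. The density with which a given round returns $y$ is therefore
\[
2^{-1/2}\,e^{D^2/2v-b^2/v}\times(2\pi v)^{-1/2}e^{-(y-D)^2/2v}.
\]
The output is exactly $N(D,v)$, and each round succeeds with probability at least $2^{-1/2}e^{-b^2/v}$. The mean number of calls to the bounded estimator is bounded, so the cost exponent is preserved. This proves (b). For small $v$ it is better to average $M=\lceil b^2/v\rceil$ outputs of variance $Mv$, which takes $O(M)$ calls on average.

\medskip
\noindent\emph{Proof that} (b) \emph{implies} (a). The penalty method is exact \cite{cd}, and its acceptance probabilities are bounded away from zero when $D$ is bounded.

\medskip
\noindent\emph{Proof that} (a) \emph{implies} (c) \emph{for every finite $r$}. Choose $\lambda<1$ with $\sup(1-\alpha)<\lambda$. The linear factory gives a coin for $x=(1-\alpha)/\lambda$, and
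\[
-\log\alpha=\sum_{j\ge1}\frac{\lambda^j}{j}\,x^j.
\]
Draw $j$ with probability proportional to $\lambda^j/j$, and multiply $j$ such coins together and by $\log(1-\lambda)$. This is a bounded unbiased estimator of $\log\alpha$, using a bounded mean number of $\alpha$-coins. Do the same for $\alpha'$ and subtract. We obtain a bounded unbiased estimator $V$ of $D$ with cost exponent $s$. We may assume it reads $N\ge1$ samples.

For $i\ge0$, the variable $V\I_{2^{i-1}<N\le2^i}$ can be found from a run which is cut off after $2^i$ samples. Make $\nu_i=\lceil2^{is}\rceil$ such runs, one after another along the stream. Let $\bar V_i$ be the average of their results, and let $S_i$ be the total number of samples read. Then $\sum_i\E\bar V_i=D$.

The number of non-zero results is binomial, with mean at most $\nu_i\Pr(N>2^{i-1})\le C$. Hence $\|\bar V_i\|_{2r}\le C2^{-is}$, with constants now depending on $r$. Also $S_i/2^i$ is a sum of independent variables in $[0,1]$, whose means add up to at most $C$ by Eqn~\ref{eq:cost}. Hence $\E\exp(S_i/2^i)\le C$.

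Let $I_0=(0,1]$ and $I_j=(2^{j-1},2^j]$ for $j\ge1$, and put $V_{i,j}=\bar V_i\,\I_{S_i/2^i\in I_j}$. This is determined by the first $2^{i+j}$ samples and the uniform variables. By the Cauchy--Schwarz inequality,
\[
\|V_{i,j}\|_r\le C2^{-is}\exp(-2^{j-1}/2r)\le C'2^{-is}2^{-j}.
\]
Let $Y_k$ be the conditional mean of $\sum_{i+j=k}V_{i,j}$ given the first $2^k$ samples. Since $s<1$, we get $\|Y_k\|_r=O(2^{-ks})$. The double series converges absolutely, so $\sum_k\E Y_k=D$.

\medskip
\noindent\emph{Equivalence with} (d) \emph{for $s<1/2$}. Given (d), take $Y_0=\hat D_1$ and $Y_k=\hat D_{2^k}-\hat D_{2^{k-1}}$. This gives (c) with $r=2>1/(1-s)$.

Conversely, given (a) we have (c) with $r=2$. Let $2^K\le m<2^{K+1}$. For each $k\le K$, average $Y_k$ over $2^{K-k}$ disjoint blocks of the first $2^K$ samples, and let $\hat D_m$ be the sum of these averages. Then
\[
\|\hat D_m-D\|_2\le C\sum_{k\le K}2^{-ks}2^{-(K-k)/2}+C\sum_{k>K}2^{-ks}=O(m^{-s}).
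\]
This completes the proof of Theorem~\ref{thm:cost}.

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Given Eqn~\ref{eq:linear}, we use the antithetic differences of Blanchet and Glynn 2015~\cite{bg}. Let $Y_0=\hat D_1$. For $k\ge1$, let $Y_k$ be $\hat D_{2^k}$ minus the average of $\hat D_{2^{k-1}}$ over the two halves of the sample. The linear terms cancel, so $\|Y_k\|_r=O(2^{-ks})$. The means telescope to $D$, and (c) holds.

Conversely, take $Y_k$ from (c) with $r=2$. For $2^k\le m$, let $U_{k,m}$ be the U-statistic of $m$ samples with kernel $Y_k$. The decomposition of Hoeffding 1948~\cite{hoeffding} splits it into orthogonal components. The variance of the component of order $j$ is that of the same component of the symmetrized kernel, multiplied by $\binom{2^k}{j}/\binom mj\le(2^k/m)^j$. Hence
\[
U_{k,m}=\E Y_k+\frac1m\sum_{i=1}^m\psi_{k,\omega}(W_i)+R_{k,m},
\]
where $\psi_{k,\omega}$ has mean zero and does not depend on $m$, and
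\[
\|\psi_{k,\omega}(W_1)\|_2\le2^{k/2}\|Y_k\|_2,\qquad\|R_{k,m}\|_2\le(2^k/m)\|Y_k\|_2.
\]
Since $s>1/2$, the series $\psi_\omega=\sum_k\psi_{k,\omega}$ converges in $L^2$. For $\hat D_m=\sum_{2^k\le m}U_{k,m}$, the remainder in Eqn~\ref{eq:linear} has norm at most
\[
C\sum_{2^k\le m}\frac{2^{k(1-s)}}{m}+C\sum_{2^k>m}\left(2^{-ks}+m^{-1/2}2^{k(1/2-s)}\right)=O(m^{-s}).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ar}
C.~Andrieu and G.~O. Roberts.
\newblock The pseudo-marginal approach for efficient {M}onte {C}arlo computations.
\newblock {\em Ann. Statist.}, 37:697--725, 2009.

\bibitem{bs}
R.~R. Bahadur and L.~J. Savage.
\newblock The nonexistence of certain statistical procedures in nonparametric problems.
\newblock {\em Ann. Math. Statist.}, 27:1115--1122, 1956.

\bibitem{ball}
R.~C. Ball, T.~M.~A. Fink, and N.~E. Bowler.
\newblock Stochastic annealing.
\newblock {\em Phys. Rev. Lett.}, 91:030201, 2003.

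\bibitem{beaumont}
M.~A. Beaumont.
\newblock Estimation of population growth or decline in genetically monitored populations.
\newblock {\em Genetics}, 164:1139--1160, 2003.

\bibitem{beskos}
A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts, and P.~Fearnhead.
\newblock Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes.
\newblock {\em J. Roy. Statist. Soc. Series B}, 68:333--382, 2006.

\bibitem{bg}
J.~H. Blanchet and P.~W. Glynn.
\newblock Unbiased {M}onte {C}arlo for optimization and functions of expectations via multi-level randomization.
\newblock In {\em Proceedings of the Winter Simulation Conference}, 2015.

\bibitem{cd}
D.~M. Ceperley and M.~Dewing.
\newblock The penalty method for random walks with uncertain energies.
\newblock {\em J. Chem. Phys.}, 110:9812--9820, 1999.

\bibitem{ccdr}
F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin.
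\newblock High-accuracy log-concave sampling with stochastic queries.
\newblock arXiv:2602.14342, 2026.

\bibitem{giles}
M.~B. Giles.
\newblock Multilevel {M}onte {C}arlo path simulation.
\newblock {\em Oper. Res.}, 56:607--617, 2008.

\bibitem{glr}
F.~B. Gon\c{c}alves, K.~{\L}atuszy\'nski, and G.~O. Roberts.
\newblock Barker's algorithm for {B}ayesian inference with intractable likelihoods.
\newblock {\em Braz. J. Probab. Stat.}, 31:732--745, 2017.

\bibitem{hoeffding}
W.~Hoeffding.
\newblock A class of statistics with asymptotically normal distribution.
\newblock {\em Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{hnp}
O.~Holtz, F.~Nazarov, and Y.~Peres.
\newblock New coins from old, smoothly.
\newblock {\em Constr. Approx.}, 33:331--363, 2011.

\bibitem{huber16}
M.~Huber.
\newblock Nearly optimal {B}ernoulli factories for linear functions.
\newblock {\em Combin. Probab. Comput.}, 25:577--591, 2016.

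\bibitem{huber17}
M.~Huber.
\newblock A {B}ernoulli mean estimate with known relative error distribution.
\newblock {\em Random Structures and Algorithms}, 50:173--182, 2017.

\bibitem{jt}
P.~E. Jacob and A.~H. Thiery.
\newblock On nonnegative unbiased estimators.
\newblock {\em Ann. Statist.}, 43:769--784, 2015.

\bibitem{ko}
M.~S. Keane and G.~L. O'Brien.
\newblock A {B}ernoulli factory.
\newblock {\em ACM Trans. Model. Comput. Simul.}, 4:213--219, 1994.

\bibitem{koskela}
J.~Koskela, T.~Karvonen, K.~{\L}atuszy\'nski, and D.~Span\`o.
\newblock A debiased {B}ernoulli factory and unbiased estimation of a probability.
\newblock arXiv:2510.01941, 2025.

\bibitem{ls}
L.~Le~Cam and L.~Schwartz.
\newblock A necessary and sufficient condition for the existence of consistent estimates.
\newblock {\em Ann. Math. Statist.}, 31:140--150, 1960.

\bibitem{mcleish}
D.~McLeish.
\newblock A general method for debiasing a {M}onte {C}arlo estimator.
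\newblock {\em Monte Carlo Methods Appl.}, 17:301--315, 2011.

\bibitem{mendo}
L.~Mendo.
\newblock An asymptotically optimal {B}ernoulli factory for certain functions that can be expressed as power series.
\newblock {\em Stochastic Process. Appl.}, 129:4366--4384, 2019.

\bibitem{murray}
I.~Murray, Z.~Ghahramani, and D.~J.~C. MacKay.
\newblock {MCMC} for doubly-intractable distributions.
\newblock In {\em Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence}, 2006.

\bibitem{np}
\c{S}.~Nacu and Y.~Peres.
\newblock Fast simulation of new coins from old.
\newblock {\em Ann. Appl. Probab.}, 15:93--115, 2005.

\bibitem{nfw}
G.~K. Nicholls, C.~Fox, and A.~Muir Watt.
\newblock Coupled {MCMC} with a randomized acceptance probability.
\newblock arXiv:1205.6857, 2012.

\bibitem{pls}
R.~Paes Leme and J.~Schneider.
\newblock Multiparameter {B}ernoulli factories.
\newblock arXiv:2202.07216, 2022.

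\bibitem{rg}
C.-H. Rhee and P.~W. Glynn.
\newblock Unbiased estimation with square root convergence for {SDE} models.
\newblock {\em Oper. Res.}, 63:1026--1043, 2015.

\bibitem{tsybakov}
A.~B. Tsybakov.
\newblock {\em Introduction to Nonparametric Estimation}.
\newblock Springer, 2009.

\bibitem{zcd}
R.~Zhang, A.~F. Cooper, and C.~De~Sa.
\newblock Asymptotically optimal exact minibatch {M}etropolis-{H}astings.
\newblock In {\em Advances in Neural Information Processing Systems 33}, 2020.

\end{thebibliography}
\end{document}
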